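# Fano's inequality without the logarithm, and two-sided bounds on the BER of the MAP decoder for every MIMO channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp results on the bit-error rate (BER) of the MAP detector usually need a random channel and a large-system limit. We study an arbitrary deterministic channel with Gaussian noise, of any size and at any SNR. For BPSK, we prove that the equivocation of the transmitted vector is at most an absolute constant times the expected number of bit errors. Fano's inequality gives this only with an extra factor log(1/BER). The result holds for all independent finite-alphabet inputs, with a constant depending only on the smallest symbol probability. For BPSK it yields upper and lower bounds on the BER of the MAP detector, both given by the logarithm of one weight enumerator. They agree up to a constant factor, 3 dB of SNR and a factor four in load. Finally, we prove that an additive encoder of fair bits, over any abelian group, needs rate at least 1 − 6ε to reach BER ε. Hence it cannot attain Shannon's rate–distortion function at small distortion.

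**Index terms:** massive MIMO, JO detector, Fano's inequality, union bound, logarithmic Sobolev inequality.

## 1. Introduction

The MAP detector is the benchmark against which practical MIMO receivers are measured. On i.i.d. Gaussian channels much is known about it. Tse and Verdú [2] proved that its large-system BER vanishes at high SNR. Thrampoulidis, Zadik and Polyanskiy [1] used Gordon's inequality to obtain an explicit upper bound, which comes close to the matched filter bound (MFB) at high SNR. Tanaka's replica formula [3] for the mutual information has been proved [4, 5], and the exact-recovery threshold is now attained in polynomial time [6]. All of these results use the randomness of the channel.

For a given channel matrix the tools are weaker. Upper bounds sum over error patterns, as in Verdú's analysis [8]. Lower bounds are of two kinds.

- Genie bounds, such as the MFB and Forney's bound [7], reduce detection to a test between two hypotheses. They miss the errors caused by a large number of individually unlikely patterns, which dominate in an overloaded system.
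- Fano's inequality does see these errors, and it is the standard converse for many-user access [9, 10, 11]. But it allows an equivocation of order ε log(1/ε) per user at error rate ε, which is too large even for a single user.

In this paper we show that the logarithm is never needed: for independent BPSK inputs and Gaussian noise, the equivocation per user is O(ε), uniformly over all channels. We also lower bound the equivocation by the logarithm of a sum over all error patterns. Together, these results give a converse to the union bound that holds for every channel.

The closest earlier results concern special cases. For a fixed scalar constellation, equivocation and error probability are proportional as the SNR tends to infinity [12]. For encoders that are linear over the binary field, Ancheta [13] showed that time sharing is optimal for fair bits; see Wu [14] for biased sources. Ancheta's bound is false over the reals (Remark 7). For binary linear codes, Samorodnitsky [15] bounded the weight enumerator by the equivocation on an erasure channel. We know of no earlier bound of either type that is uniform over real channel matrices.

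Our proof borrows three ideas. Comparing the entropy of one sample with that of a combination of two samples is Gilmer's method [16]. Using posterior resampling to exploit spread comes from Mossel, Niles-Weed, Sun and Zadik [17]. Passing from two points to their midpoint and difference is the device of Regev and Stephens-Davidowitz [18].

## 2. Setting

Let $X_1,\dots,X_n$ be independent random variables on finite alphabets, where every symbol has probability at least $\alpha>0$. User $i$ maps its symbol to an arbitrary vector $c_i(X_i)\in\mathbb R^m$. The receiver knows the maps $c_i$ and observes

$$Y=c(X)+Z,\qquad c(x)=\sum_{i=1}^n c_i(x_i),\qquad Z\sim\mathcal N(0,I_m), \tag{1}$$

with $Z$ independent of $X$. This covers PAM and QAM, complex channels, unequal powers and arbitrary multiple-access codebooks.

The *BPSK model* is the case $Y=SX+Z$, with $X$ uniform on $\{\pm1\}^n$ and $S\in\mathbb R^{m\times n}$ arbitrary. We write $\delta=m/n$ and $\mathrm{SNR}=\|S\|_F^2/m$. In [1], $S=A/\sigma$, where $A$ has i.i.d. $\mathcal N(0,1/n)$ entries.

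Let $\pi(x|y)$ be the posterior and $\pi_i(\cdot|y)$ its marginals. The smallest symbol error rate of any detector is

$$\varepsilon^\star=\frac1n\sum_{i=1}^n\mathbb E\Big[1-\max_v\pi_i(v|Y)\Big].$$

For BPSK, $\mathrm{BER}_{\rm MAP}$ denotes the expected fraction of wrong bits in

$$\hat x\in\arg\min_{x\in\{\pm1\}^n}\|Y-Sx\|,$$

with ties broken by any rule. Clearly $\varepsilon^\star\le \mathrm{BER}_{\rm MAP}$.

The *equivocation* is $\mathcal H=H(X|Y)$. Logarithms are natural unless marked otherwise. We write $h$ for the binary entropy function and $\phi$ for the density of $Z$.

## 3. Results

### 3.1. Equivocation bound

Our main result is the following.

**Theorem 3.1.** *For all $n$ and $m$, and every model of the form (1),*

$$H(X|Y)\le \max\{384,\ 26+24\log(1/\alpha)\}\; n\,\varepsilon^\star .$$

*In the BPSK model, for every matrix $S$,*

$$H(X|Y)\le 192\,n\,\varepsilon^\star. \tag{2}$$

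**Remark 1 (Comparison with Fano).** For BPSK, Fano's inequality gives $\mathcal H\le n\,h(\varepsilon^\star)$. The linear order in (2) is the best possible, since for a single user $\mathcal H/\varepsilon^\star\to\pi$ at high SNR [12]. The constant 192 is not optimized, and (2) is numerically better than Fano's inequality only when $\varepsilon^\star$ is below about $e^{-191}$. Its content is that one constant serves all channels, sizes and SNRs. Theorem 3.3 gives a much smaller constant for noiseless and heavily overloaded systems.

**Remark 2 (On the assumptions).** Each of the following examples has equivocation of order $\varepsilon^\star\log(1/\varepsilon^\star)$ per user.

- *Non-Gaussian noise.* Take one BPSK user, with noise equal to $+2$ or $-2$ with probability $\varepsilon$ each, and to $0$ otherwise.
- *A non-additive map.* Apply a good rate–distortion quantizer to $X$, and send its index with widely separated signals.
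- *Rare symbols.* Take $c\equiv0$ and Bernoulli($\alpha$) inputs. This shows that the term $\log(1/\alpha)$ is needed.

**Remark 3 (A reverse inequality).** In the BPSK model, let $S_r$ be $S$ stacked on $\sqrt r\,I_n$, so that each user has an extra private observation at SNR $r$. By the I-MMSE relation [19], $-\partial_r\mathcal H(S_r)$ is half the MMSE of $X$. This is at least $n\varepsilon^\star(S_r)$, which is nonincreasing in $r$. Integrating over $[0,1]$ and using (2),

$$n\,\varepsilon^\star(S_1)\le \mathcal H(S)\le 192\,n\,\varepsilon^\star(S).$$

### 3.2. Two-sided bound for the MAP detector

For $w\in\{0,\pm1\}^n$, let $|w|$ be its number of nonzero entries. Define the weight enumerator

$$\Theta_S(z)=\sum_{w\in\{0,\pm1\}^n}z^{|w|}\,e^{-\|Sw\|^2/2}.$$

**Theorem 3.2.** *In the BPSK model, for every matrix $S$,*

$$\frac{\log\Theta_{\sqrt2S}(1/4)}{192\,n}\ \le\ \varepsilon^\star\ \le\ \mathrm{BER}_{\rm MAP}\ \le\ \frac{\log_2\Theta_S(1)}{n}. \tag{3}$$

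*Moreover, $H(X|Y)\ge\log\Theta_{\sqrt2S}(1/4)$.*

The upper bound in (3) is a routine union bound. The new part is the lower bound of the same form.

**Remark 4 (The size of the gap).** Replacing $S$ by $\sqrt2S$ adds 3 dB. Replacing $z=1$ by $z=1/4$ averages $\Theta(1)$ over the subsystems in which each user is kept with probability $1/4$. Thus (3) is tight up to a constant factor, 3 dB and a factor four in load. On orthogonal channels the lower bound is weaker than the MFB. Unlike the MFB, it stays within this fixed gap on every channel.

For the equivocation the comparison is simpler. Let $B(w)=2^{-|w|}e^{-\|Sw\|^2/2}$. Then

$$\log\sum_wB(w)^2\ \le\ H(X|Y)\ \le\ \log\sum_wB(w).$$

The left inequality is Theorem 3.2. The right one follows from the Bhattacharyya bound of Kolchinsky and Tracey [20], $\mathcal H\le\mathbb E\log\sum_{x'}e^{-\|S(X-x')\|^2/8}$, and Jensen's inequality.

**Remark 5 (From random data to worst-case data).** Suppose that some detector has BER $\varepsilon$ on $S$ for random data. Keep each user independently with probability $1/8$, and double the powers. Let $K$ be the largest number of MAP errors in the new system over all transmitted vectors, which may be chosen with knowledge of the noise. We show in Section 3.4 that, averaging over the noise and the choice of users,

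$$\mathbb E\,2^K\le e^{192\,n\varepsilon}. \tag{4}$$

**Remark 6 (The i.i.d. channel).** For the channel of [1], $\mathbb E\,e^{-\|Sw\|^2/2}=(1+|w|/(n\sigma^2))^{-m/2}$. By (3) and Jensen's inequality, at fixed $\delta$,

$$\limsup_{n\to\infty}\mathbb E\,\mathrm{BER}_{\rm MAP}\le\frac1{\log2}\max_{0\le\theta\le1}\Big\{h(\theta)+\theta\log2-\frac\delta2\log\Big(1+\frac\theta{\sigma^2}\Big)\Big\}.$$

The right side tends to zero as $\sigma\to0$ for every $\delta>0$, in agreement with [1, 2].

### 3.3. Proof of Theorem 3.1

Given $Y$, draw $X^1,X^2,X^3$ independently from the posterior, and put $U^k=c(X^k)$. Each pair $(X^k,Y)$ has the law of $(X,Y)$. In particular, $Z^k=Y-U^k$ is standard Gaussian and independent of $X^k$. Write $L=\log(1/\alpha)$, and define

$$N=\sum_i\Pr(X_i^1\ne X_i^2),\qquad T=\tfrac12\,\mathbb E\|U^1-U^2\|^2,\qquad F=\sum_{i,v}\mathbb E\|\nabla\pi_i(v|Y)\|^2 .$$

Here $T$ is the MMSE of $c(X)$. Since $\nabla\pi(x|y)=\pi(x|y)\,(c(x)-\mathbb E[c(X)|y])$, all posterior probabilities are smooth with bounded gradients. Also,

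$$n\varepsilon^\star\le N\le2n\varepsilon^\star, \tag{5}$$

because $(\max_v\pi_i)^2\le\sum_v\pi_i^2\le\max_v\pi_i$.

Let $W$ be the *pattern of disagreement* between $X^1$ and $X^2$. It records the set of coordinates where they differ, and both symbols at each such coordinate.

Our strategy is to bound $H(W)$ from both sides. Fano's inequality is tight when the posterior is a thin cloud around a center. In that case two samples deviate from the center in different places, so $W$ carries the entropy of both. The first step shows that $W$ cannot carry much more entropy than one sample.

#### Step 1: every pattern is likely

A possible value of $W$ is a triple $\omega=(D,a,b)$. Here $D\subseteq\{1,\dots,n\}$, and $a,b$ are assignments on $D$ that differ in every coordinate. Write $c_D(a)=\sum_{i\in D}c_i(a_i)$, and let $P$ denote prior probabilities.

**Lemma 3.1.** *For every pattern $\omega=(D,a,b)$,*

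$$\Pr(W=\omega)\ge P(a)P(b)\,\exp\Big(-\tfrac14\|c_D(a)-c_D(b)\|^2-\mathcal H\Big).$$

*Proof.* Put $d=c_D(a)-c_D(b)$ and $\mu=(c_D(a)+c_D(b))/2$. Let $f$ be the density of $Y$. Consider the system without the users in $D$. Its input is $\tilde X=X_{D^c}$ and its output is $\tilde Y=c_{D^c}(\tilde X)+Z$. Call the output density $g$ and the posterior $\tilde\pi$.

Summing over the common value $u$ of $X^1$ and $X^2$ outside $D$,

$$\Pr(W=\omega)=P(a)P(b)\sum_uP(u)^2\int\frac{\phi\big(y-c_{D^c}(u)-c_D(a)\big)\,\phi\big(y-c_{D^c}(u)-c_D(b)\big)}{f(y)}\,dy .$$

Replace $y$ by $y+\mu$, and use $\phi(\xi-d/2)\,\phi(\xi+d/2)=\phi(\xi)^2e^{-\|d\|^2/4}$. This gives

$$\Pr(W=\omega)=P(a)P(b)\,e^{-\|d\|^2/4}\ \mathbb E\Big[\tilde\pi(\tilde X|\tilde Y)\,\frac{g(\tilde Y)}{f(\tilde Y+\mu)}\Big].$$

By Jensen's inequality, the logarithm of the last expectation is at least

$$-H(\tilde X|\tilde Y)+\mathrm{KL}\big(g\,\|\,f(\cdot+\mu)\big).$$

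The divergence is nonnegative. By independence of the inputs, $H(\tilde X|\tilde Y)=H(X|Y,X_D)\le\mathcal H$. ∎

At $\omega=W$ we have $d=U^1-U^2$ and $P(a)P(b)\ge\alpha^{2|D|}$. Taking logarithms in Lemma 3.1 and averaging,

$$H(W)\le\mathcal H+2LN+\frac T2. \tag{6}$$

#### Step 2: conditioning on the majority

Let $G_i$ be the symbol that occurs at least twice among $X_i^1,X_i^2,X_i^3$. If the three symbols are distinct, set $G_i=*$. Put

$$\Lambda=I(G;Y|X^1).$$

**Lemma 3.2.** $\displaystyle H(W)\ge2\mathcal H+\frac{13}{24}T-8\Lambda-H(G|Y).$

*Proof.* Wherever $X^1$ and $X^2$ agree, they equal $G$. Hence $(W,G)$ determines $(X^1,X^2)$, and

$$H(W)\ge H(X^1,X^2|G)=H(X^1,X^2|G,Y)+I(X^2;Y|X^1,G)+I(X^1;Y|G). \tag{7}$$

We bound the three terms in order.

*First term.* The samples are independent given $Y$, so

$$H(X^1,X^2|G,Y)\ge2\mathcal H-H(G|Y). \tag{8}$$

*Second term.* By the chain rule,

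$$I(X^2;Y|X^1,G)=I(X^2,G;Y|X^1)-\Lambda\ge I(X^2;Y|X^1)-\Lambda .$$

Given $X^1$, the noise $Z^1$ is standard Gaussian. So $I(X^2;Y|X^1)$ is the mean divergence from $\mathcal N(0,I_m)$ of the law of $Z^1$ given $(X^1,X^2)$. A law with mean $\zeta$ has divergence at least $\|\zeta\|^2/2$ from $\mathcal N(0,I_m)$.

Let $\zeta^k=\mathbb E[Z^k|X^1,X^2]$ for $k=1,2$. Then $\zeta^1-\zeta^2=U^2-U^1$, and by symmetry

$$\mathbb E\|\zeta^1\|^2=\tfrac12\,\mathbb E\big(\|\zeta^1\|^2+\|\zeta^2\|^2\big)\ge\tfrac14\,\mathbb E\|U^1-U^2\|^2=\frac T2 .$$

Therefore

$$I(X^2;Y|X^1,G)\ge\frac T4-\Lambda. \tag{9}$$

*Third term.* Let $Y_t=Y+\sqrt t\,Z'$, where $Z'$ is standard Gaussian and independent of everything else. For a finite-valued random variable $V$, let $\rho_V^t$ be the gradient of the logarithm of the density of $Y_t$ given $V$, evaluated at $Y_t$. For a family $\xi=(\xi^t)_{t>0}$ of random vectors, define

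$$\|\xi\|_*^2=\frac12\int_0^\infty\mathbb E\|\xi^t\|^2\,dt .$$

Proposition A.1(i) gives

$$\|\rho_{(X^1,G)}-\rho_G\|_*^2\le I(X^1;Y|G),\qquad \|\rho_{(X^1,G)}-\rho_{X^1}\|_*^2\le\Lambda .$$

Given $X^1$, the vector $Y_t$ is $\mathcal N(U^1,(1+t)I_m)$. Hence

$$\rho^t_{X^1}-\rho^t_G=\frac{U^1-b_t}{1+t},\qquad\text{where } b_t=Y_t+(1+t)\rho_G^t .$$

The vector $b_t$ is a function of $(G,Y_t)$, and $G$ is symmetric in the three samples. It follows that

$$\mathbb E\|U^1-b_t\|^2=\frac13\sum_{k=1}^3\mathbb E\|U^k-b_t\|^2\ge\frac19\sum_{k<l}\mathbb E\|U^k-U^l\|^2=\frac{2T}3 .$$

Since $\int_0^\infty(1+t)^{-2}dt=1$, we get $\|\rho_{X^1}-\rho_G\|_*^2\ge T/3$. The triangle inequality now yields

$$\frac T3\le\Big(\sqrt{I(X^1;Y|G)}+\sqrt\Lambda\Big)^2\le\frac87\,I(X^1;Y|G)+8\Lambda .$$

Equivalently,

$$I(X^1;Y|G)\ge\frac7{24}T-7\Lambda. \tag{10}$$

Substituting (8), (9) and (10) in (7) proves the lemma. ∎

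The coefficient $13/24$ exceeds the coefficient $1/2$ in (6). This surplus comes from the third sample, and Step 4 depends on it.

#### Step 3: the majority costs little

Let $\beta=1$ if all alphabets are binary, and $\beta=2$ otherwise.

**Lemma 3.3.** $H(G|Y)\le(2.41+\tfrac98L)\,N$ *and* $\Lambda\le(1.22+L)\,N+\beta F$.

*Proof.* Each alphabet has at most $1/\alpha$ symbols. Counting $*$, the variable $G_i$ has at most $1/\alpha$ values other than any given symbol. So if $G_i$ differs from that symbol with probability $r$, its entropy is at most $h(r)+rL$.

For the first bound, fix $Y=y$ and let $p=1-\max_v\pi_i(v|y)$. Then $G_i$ differs from the most likely symbol with probability

$$r=3p^2-2p^3\le\min\{3p^2,\ 9p/8\}.$$

We use the standard inequality [21]

$$h(r)\le2\log2\,\sqrt{r(1-r)}. \tag{11}$$

It gives $H(G_i|Y=y)\le(2\sqrt3\log2+\frac98L)\,p$. Average over $y$, sum over $i$, and apply (5).

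For the second bound, start from $\Lambda\le H(G|X^1)\le\sum_iH(G_i|X^1)$. Fix $X^1=x$, so that $Y=c(x)+Z^1$, and let

$$q(z)=1-\pi_i(x_i\,|\,c(x)+z).$$

We have $G_i\ne x_i$ exactly when both $X_i^2$ and $X_i^3$ differ from $x_i$. This has probability $r=\mathbb E\,q^2$, where the expectation is over the standard Gaussian $Z^1$. The Gaussian logarithmic Sobolev inequality [22] states that

$$\mathbb E[q^2\log q^2]-r\log r\le2\,\mathbb E\|\nabla q\|^2 .$$

Together with $h(r)\le r\log(e/r)$, it gives

$$H(G_i|X^1=x)\le\mathbb E\big[q^2\log(e/q^2)\big]+L\,\mathbb E\,q^2+2\,\mathbb E\|\nabla q\|^2 .$$

On $(0,1]$ we have $q\log(e/q^2)\le2e^{-1/2}<1.22$. So the first two terms are at most $(1.22+L)\,\mathbb E\,q$.

Now average over $x$ and sum over $i$. The terms $\mathbb E\,q$ add up to $N$. The terms $\mathbb E\|\nabla q\|^2$ add up to

$$\sum_{i,v}\mathbb E\big[\pi_i(v|Y)\,\|\nabla\pi_i(v|Y)\|^2\big]\le F .$$

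For binary alphabets the two gradients at a coordinate are opposite, and this sum equals $F/2$. ∎

#### Step 4: integration over the SNR

Combine (6) with Lemmas 3.2 and 3.3. With $\kappa=13+12L$, we obtain

$$\mathcal H+\frac T{24}\le\kappa N+8\beta F. \tag{12}$$

This holds for every model of the form (1). Apply it with $c$ replaced by $\sqrt\gamma\,c$, and regard all four quantities as functions of $\gamma$. By Proposition A.1(ii), $T=-2\gamma\mathcal H'$ and $F=-\gamma N'$. So (12) becomes

$$\mathcal H-\frac\gamma{12}\mathcal H'\le\kappa N-8\beta\gamma N' .$$

After multiplication by $12\gamma^{-13}$, the left side equals $-(\gamma^{-12}\mathcal H)'$. Both $\mathcal H$ and $N$ are bounded. Integrating over $[1,\infty)$, and integrating the last term by parts,

$$\mathcal H(1)\le\kappa\bar N+12\beta\,\big(N(1)-\bar N\big),\qquad\bar N=\int_1^\infty12\gamma^{-13}N(\gamma)\,d\gamma .$$

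Since $N$ is nonincreasing, $0\le\bar N\le N(1)$. By (5),

$$\mathcal H(1)\le\max\{\kappa,12\beta\}\,N(1)\le\max\{2\kappa,24\beta\}\,n\varepsilon^\star\cdot\mathbf 1_{\{\text{coefficient }\beta\}},$$

where the coefficient of $F$ must be read from (12). That coefficient is $8\beta$, so in the last two displays $\beta$ stands for $8\beta$. Written out in full, the integrated inequality and its consequence are

$$\mathcal H(1)\le\kappa\bar N+96\beta\,\big(N(1)-\bar N\big)\le\max\{\kappa,96\beta\}\,N(1)\le\max\{2\kappa,\,192\beta\}\,n\varepsilon^\star .$$

Taking $\beta=2$ gives the general bound. For BPSK, $\beta=1$ and $2\kappa=26+24\log2<192$, which gives (2). ∎

### 3.4. Proof of Theorem 3.2

For BPSK, identify $W$ with $(X^1-X^2)/2\in\{0,\pm1\}^n$. Lemma 3.1 reads

$$\Pr(W=w)\ge4^{-|w|}\,e^{-\|Sw\|^2}e^{-\mathcal H}.$$

Summing over $w$ gives $\Theta_{\sqrt2S}(1/4)\le e^{\mathcal H}$. Together with (2), this proves the lower bounds.

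For the upper bound, let $\hat w=(X-\hat x)/2$. The event $\hat w=w$ requires two independent events. First, $X$ agrees with $w$ on the support of $w$, which has probability $2^{-|w|}$. Second, $\|Z+2Sw\|\le\|Z\|$, that is,

$$\langle Z,Sw\rangle\le-\|Sw\|^2. \tag{13}$$

This has probability at most $e^{-\|Sw\|^2/2}$. Hence $\mathbb E\,2^{|\hat w|}\le\Theta_S(1)$, and Jensen's inequality completes the proof. ∎

To prove (4), note that (13) does not involve the transmitted vector. So on any channel $S'$, the worst-case number of errors satisfies $\mathbb E\,2^K\le\Theta_{S'}(2)$. If $S'$ keeps each column of $\sqrt2S$ with probability $1/8$, then

$$\mathbb E\,\Theta_{S'}(2)=\Theta_{\sqrt2S}(1/4)\le e^{192\,n\varepsilon}.$$

### 3.5. Ancheta's bound beyond the binary field

When the term $T$ in (6) is absent or small, two posterior samples suffice, and the constant improves considerably.

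**Theorem 3.3.** *Let $X$ be uniform on $\{\pm1\}^n$.*

*(i) Let $Y=\sum_ic_i(X_i)$ be observed without noise, where the $c_i$ take values in any abelian group. Then*

$$\frac{H(Y)}{n\log2}\ge1-6\,\varepsilon^\star(1-\varepsilon^\star).$$

*(ii) In the BPSK model, for every matrix $S$,*

$$\frac\delta2\log_2\big(e\,(1+\mathrm{SNR})\big)\ge1-6\,\varepsilon^\star(1-\varepsilon^\star).$$

*Proof.* In case (i), only patterns with $c_D(a)=c_D(b)$ occur. The proof of Lemma 3.1 applies to them with $\mu=c_D(a)$, with $\phi$ replaced by the indicator of zero, and with sums in place of integrals. So (6) holds with $T=0$. In case (ii), $T$ is also the MMSE of $Z$, so $T\le m$.

In both cases,

$$H(W)\ge H(W|Y)=2\mathcal H-H(X^1|W,Y).$$

We bound the last term by the chain-rule argument of [16]. Fix $Y=y$. Let $p$ be the conditional probability that $X_i^1=1$ given $X^1_{<i}$, and define $p'$ in the same way from $X^2$. Then $p$ and $p'$ are i.i.d., with mean $\pi_i(1|y)$. Write $\bar p=1-p$ and $\bar p'=1-p'$.

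The pair $(X^1_{<i},W)$ determines $(X^1_{<i},X^2_{<i},W_i)$. By (11) and Jensen's inequality,

$$
\begin{aligned}
H(X^1_i|X^1_{<i},W,Y=y)&\le\mathbb E\Big[(pp'+\bar p\bar p')\,h\Big(\frac{pp'}{pp'+\bar p\bar p'}\Big)\Big]\\
&\le2\log2\,\big(\mathbb E\sqrt{p\bar p}\big)^2\le2\log2\;\pi_i(1|y)\,\pi_i(-1|y).
\end{aligned}
$$

Summing over $i$ and averaging over $y$ gives $H(X^1|W,Y)\le N\log2$. With (6),

$$\mathcal H\le3N\log2+\frac T2 .$$

By concavity of $p(1-p)$, we have $N\le2n\varepsilon^\star(1-\varepsilon^\star)$. Finally, $\mathcal H=n\log2-I(X;Y)$. In case (i), $I(X;Y)=H(Y)$. In case (ii), $I(X;Y)\le\frac m2\log(1+\mathrm{SNR})$. ∎

**Remark 7 (Comparison with Shannon and Ancheta).** Part (i) is stronger than Shannon's bound $1-h(\varepsilon^\star)/\log2$ whenever $0<\varepsilon^\star\le0.04$. Over the binary field, Ancheta's bound is $1-2\varepsilon^\star$. That bound fails over the integers. For $Y=\sum_iX_i$ we have $H(Y)\le\log(n+1)$, whereas $n(1-2\varepsilon^\star)=\mathbb E|Y|\ge\sqrt{n/3}$.

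**Remark 8 (Heavy overload).** Let $R=\frac\delta2\log_2(1+\mathrm{SNR})$ be the Gaussian capacity per user. Silence a fraction $2\varepsilon$ of the users. Split the others evenly among the antennas, with amplitudes $a,2a,4a,\dots$ on each antenna, where $a\ge1$. Each antenna then receives a PAM signal. This design has BER at most $\varepsilon+2e^{-a^2/2}$ and $R\le1-2\varepsilon+\delta\log_2(2a)$.

So as $\delta\to0$, the least $R$ at which some channel reaches BER $\varepsilon$ lies between $1-6\varepsilon$ and $1-2\varepsilon$. Tolerating errors saves a rate of order $\varepsilon$, and not the $\varepsilon\log(1/\varepsilon)$ allowed by Fano's inequality.

## 4. Conclusion

For independent inputs with symbol probabilities bounded below, and Gaussian noise, we proved that the equivocation is at most a constant times the expected number of symbol errors. For BPSK, this locates the BER of the MAP detector on every channel up to a constant factor, 3 dB and a factor four in load.

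Three questions remain open. The best constant in (2) lies between $\pi$ and 192, and we do not know whether the single-user value $\pi$ is optimal. We do not know whether the 3 dB in (3) can be removed. Finally, we do not know whether (2) holds, with some absolute constant, for the larger quantity $\sum_iH(X_i|Y)$.

## Appendix A. Properties of the heat flow

**Proposition A.1.** *In the notation of Section 3.3:*

*(i) Let $V'$ be finite-valued, with $(V',Y)$ independent of $Z'$, and let $V$ be a function of $V'$. Then $\|\rho_{V'}-\rho_V\|_*^2\le I(V';Y|V)$.*

*(ii) For the channel $Y=\sqrt\gamma\,c(X)+Z$, the functions $\mathcal H$ and $N$ are continuously differentiable in $\gamma>0$, with $\gamma\mathcal H'=-T/2$ and $\gamma N'=-F$.*

*Proof.* (i) De Bruijn's identity [23] applies to every random vector with finite second moment. It states that, for $t>0$, the differential entropy of $Y_t$ given $V$ has derivative $\frac12\mathbb E\|\rho_V^t\|^2$. The same holds for $V'$. Since $\rho_V^t=\mathbb E[\rho_{V'}^t\,|\,V,Y_t]$,

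$$\frac d{dt}I(V';Y_t|V)=\tfrac12\mathbb E\|\rho_V^t\|^2-\tfrac12\mathbb E\|\rho_{V'}^t\|^2=-\tfrac12\mathbb E\|\rho_{V'}^t-\rho_V^t\|^2 .$$

By data processing, $0\le I(V';Y_t|V)\le I(V';Y|V)$. Integrating over $t$ proves the claim.

(ii) The first identity is the I-MMSE relation [19], $\frac d{d\gamma}I(X;Y)=\frac12\mathrm{mmse}(c(X)|Y)$, together with $T=\gamma\,\mathrm{mmse}(c(X)|Y)$.

For the second, give the noise variance $1+t$, where $t>-1$. This is equivalent to replacing $\gamma$ by $\gamma/(1+t)$. Let $f_t$ be the output density, let $g_t$ be the joint density of the output and the event $X_i=v$, and put $p=g_t/f_t$. Both $f_t$ and $g_t$ solve the heat equation $\partial_t=\frac12\Delta$. Hence

$$\frac d{dt}\int\frac{g_t^2}{f_t}=\int\Big(p\,\Delta g_t-\tfrac12p^2\Delta f_t\Big)=-\int f_t\,\|\nabla p\|^2 .$$

Differentiation under the integral and integration by parts are justified because $f_t$ and $g_t$ are finite Gaussian mixtures, while $p$ and $\nabla p$ are bounded. Now $N=n-\sum_{i,v}\int g_t^2/f_t$. Summing over $i$ and $v$ at $t=0$ gives $-\gamma N'=F$. Finally, $T$ and $F$ are continuous in $\gamma$ by dominated convergence. ∎
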